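# A Sharp Batch Size Threshold for the Last-Iterate Privacy of DP-SGD at Small Sampling Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganesh conjectured that, for general losses, releasing only the last iterate of DP-SGD improves his group-level $(\varepsilon,\delta)$-DP guarantees at most marginally. We study this for fixed batch size sampling, with constant batch size $B$ and constant $\varepsilon$. The group's sampling rate $q$ tends to $0$, the number of rounds is a power of $1/q$, and $\sigma^2=s/\ln(1/q)$ with $s>2$. Below a critical power, the exponent of his $\delta$ cannot be improved if $B>1+s/2$, and it improves for all losses and dimensions if $B<1+s/2$. Above the critical power his $\delta$ tends to $1$. The worst-case last-iterate $\delta$ then also tends to $1$ if $B\ge4$, but it can tend to $0$ if $B\le3$.

## 1 Introduction

We study DP-SGD with fixed batch size sampling. After rescaling, the step size and clip norm are $1$ and $\theta_0=0$. An example $d$ contributes the *step* $g_d(\theta)=-\mathsf{clip}(\nabla\ell(\theta,d),1)$. Each round draws a fresh uniform subset $D_t$ of $B$ examples and sets

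$$\theta_t=\theta_{t-1}+\sum_{d\in D_t}g_d(\theta_{t-1})+\xi_t,\qquad \xi_t\sim N(0,\sigma^2I),\qquad t=1,\dots,T. \tag{1}$$

Adjacent datasets are $D$ and $D'=D\sqcup G$, in either order, with $|D|\ge n$ and $|G|\le k$. Let $\delta_{\rm all}$ be the least $\delta$ such that $(\theta_1,\dots,\theta_T)$ is $(\varepsilon,\delta)$-DP for all differentiable losses in all dimensions. Define $\delta_{\rm last}$ likewise for $\theta_T$ alone.

Ganesh [Gan24] computes $\delta_{\rm all}$ exactly, by composing mixtures of Gaussians with sensitivity $2\cdot Hypergeom(B,n+k,k)$. He notes that a last-iterate analysis is the only remaining source of improvement. He conjectures that for general losses this improvement is marginal and possibly zero.

Later work mostly supports the conjecture. Annamalai [Ann24], using Poisson sampling from a very large dataset, stores the running likelihood ratio in the model. Steinke et al. [SNG+25] store the trajectory, using an unclipped regularizer or a specially built dataset. The audits of Cebere, Bellet and Papernot [CBP25] are tight for large batches but suggest amplification for small ones. The amplification theorems we know of need convexity, regular gradients, projection or weight decay [FMTT18, AT22, AD23, CL24].

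We determine when the conjecture holds in the following regime. Fix $B\ge1$, $\varepsilon>0$, $s>2$ and $a>0$, and let

$$q:=\frac{kB}{n}\to0,\qquad \sigma^2=\frac{s}{\ln(1/q)},\qquad T=q^{-a+o(1)}.$$

The group size $k$ may grow with $n$. Put

$$y=1+\frac s2,\qquad c=\frac{y^2}{2s},\qquad a^*=\begin{cases}c&y\le4,\\2-4/s&y\ge4,\end{cases}\qquad y^*=2(1+\sqrt2)B.$$

Note that $1<a^*<2$. Asymptotic terms may depend on $B,\varepsilon,s,a$, but never on the loss or the dimension.

**Theorem 1.1.** *In this regime, let $a<a^*$. Then $\delta_{\rm all}=q^{c-a+o(1)}$, and:*

1. *If $y<B$, then $\delta_{\rm last}=q^{c-a+o(1)}$.*
2. *If $y>B$, then $\delta_{\rm last}\le q^{c-a+\Omega(1)}$.*
3. *Suppose $y\ge B+CB^{2/3}$, where $C$ is an absolute constant. If $y<y^*$ (which requires $B$ to be large), then $\delta_{\rm last}=q^{c+o(1)}$. If $y>y^*$, then $\delta_{\rm last}\le q^{c+\Omega(1)}$.*

A single round has $\delta=q^{c+o(1)}$. So in part 3, hiding the iterates saves a factor $T^{1+o(1)}$ below $y^*$. Above $y^*$, the last iterate has a better worst-case guarantee than the first.

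**Theorem 1.2.** *In this regime, let $a>a^*$. Then $\delta_{\rm all}\to1$, and:*

1. *If $B\ge4$, then $\delta_{\rm last}\to1$.*
2. *If $B\le3$ and $\max\{2,B\}<y<4$, there is $a_1=a_1(B,s)>a^*$ such that $\delta_{\rm last}\to0$ whenever $a<a_1$.*

Part 2 holds for every fixed $\varepsilon$. Hence at any fixed $\delta\in(0,1)$, the every-iterate $\varepsilon$ tends to $\infty$ while the last-iterate $\varepsilon$ tends to $0$, uniformly over all losses. This disproves the conjecture for fixed batch size sampling. We make no claim about Poisson sampling.

The threshold comes from the factor 2 in the sensitivity of [Gan24]. To attain it, the ordinary examples must all step backward by the same unit vector while the group steps forward. The group is then exposed by a forward deviation of size $y$, for a net move of $y-B$. If $y<B$, a loss can shield the landing point by pushing all other states away from it. If $y>B$, the noise of the *previous* round can cover part of the move, and an observer who did not see that round cannot rule this out.

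Section 2 collects the tools. Section 3 proves the privacy bounds and then gives the matching constructions. Section 4 evaluates the threshold in examples.

## 2 Hockey-Stick Divergences and Controls

### 2.1 Definitions and Lemmas

Write $H_\alpha(P,Q)=\sup_E\{P(E)-\alpha Q(E)\}$. A mechanism is $(\varepsilon,\delta)$-DP when $H_{e^\varepsilon}\le\delta$ on all adjacent pairs. The divergence is jointly convex and cannot increase under post-processing. By induction,

$$H_{e^\varepsilon}(Q_m,Q_0)\le e^\varepsilon\sum_{i=1}^m H_{e^{\varepsilon/m}}(Q_i,Q_{i-1}).\tag{2}$$

Set $\alpha_z=e^{2(z-1)/\sigma^2}$. Two Gaussians with covariance $\sigma^2I$ and means at distance at most $2$ satisfy

$$H_\alpha\le\alpha^{1-p}e^{2p(p-1)/\sigma^2}\quad(p\ge1),\qquad H_{\alpha_z}\le e^{-(z-2)^2/2\sigma^2}\quad(z\ge2).\tag{3}$$

The first bound applies $(x-\alpha)_+\le\alpha^{1-p}x^p$ to the likelihood ratio. The second takes $p=z/2$.

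Let $c_z=1+(z-2)^2/2s$, so that $qe^{-(z-2)^2/2\sigma^2}=q^{c_z}$ and $c_y=c$. A quantity is *negligible* if it is eventually smaller than every fixed power of $q$.

**Lemma 2.1.** *Consider two adaptive processes with at most $T$ steps. Let $R_t$ be the conditional likelihood ratio of step $t$, of the second process relative to the first. Suppose that under the first process, given any history,*

$$R_t\ge1-\gamma,\qquad \mathbb E(R_t-1-\gamma)_+\le\kappa,\qquad \mathbb E\min\{R_t-1,\gamma\}^2\le V.$$

*Then for $1\le\mu\le1/(2\gamma)$, in both orders,*

$$H_{e^\varepsilon}\le T\kappa+\exp\big(-(\mu-1)\varepsilon+T\mu\kappa+4T\mu^2V\big).$$

*Proof.* Let $x_t=\min\{R_t-1,\gamma\}$, $M=\prod R_t$ and $\bar M=\prod(1+x_t)\le M$. The conditional mean of $x_t$ lies in $[-\kappa,0]$, so $\mathbb E(M-\bar M)\le T\kappa$. Since $\mu|x_t|\le1/2$, we have $(1+x_t)^{\pm\mu}\le1\pm\mu x_t+4\mu^2x_t^2$. Therefore $\mathbb E\bar M^{\pm\mu}\le\exp(T\mu\kappa+4T\mu^2V)$. The two divergences are the expectations of

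$$(M-e^\varepsilon)_+\le M-\bar M+e^{-(\mu-1)\varepsilon}\bar M^\mu\quad\text{and}\quad(1-e^\varepsilon M)_+\le e^{-\mu\varepsilon}\bar M^{-\mu}.\qquad\square$$

### 2.2 High-Level Strategy

1. Pass from $D$ to $D'$ in $4B$ hybrid steps. Each changes one batch slot in a set of non-consecutive rounds.
2. Pair each changed round with a neighboring round, and hide only the iterate between them.
3. Improve the second bound of (3) for such two-round blocks.
4. Compose the blocks using Lemma 2.1.

### 2.3 Controlled Brownian Motion

We generate the noise of two rounds from a standard Brownian motion $W$ on $[0,2]$. A *control* for $W$ is a process $u$ that is progressively measurable for the completed filtration of $W$ and has $\|u\|^2:=\mathbb E\int_0^2|u_t|^2dt<\infty$. Write $W^u_t=\sigma W_t+\int_0^tu$. The Boué–Dupuis formula [BD98], after rescaling, states that for every bounded Borel function $\Psi$ on paths,

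$$-2\sigma^2\ln\mathbb E\,e^{-\Psi(\sigma W)/2\sigma^2}=\inf_u\big\{\mathbb E\Psi(W^u)+\|u\|^2\big\}.\tag{4}$$

We use it to compare distributions by modifying controls, as Lehec [Leh13] does for functional inequalities.

**Lemma 2.2.** *Let $X=\Xi(\sigma W)$ and $X'=\Xi'(\sigma W)$ for Borel maps $\Xi,\Xi'$. Suppose that for every control $u$ with $\|u\|^2\le Z$ there are a Brownian motion $\tilde W$ and a control $\tilde u$ for it with*

$$\Xi(\tilde W^{\tilde u})=\Xi'(W^u),\qquad\|\tilde u\|^2\le\|u\|^2+4(z-1).$$

*Then $H_{\alpha_z}(X',X)\le e^{-Z/2\sigma^2}$.*

*Proof.* It suffices to show $\Pr[X'\in E]\le\alpha_z\Pr[X\in E]$ whenever $\Pr[X'\in E]>e^{-Z/2\sigma^2}$. Take $0<\iota<1$ and $f=\max\{1_E,\iota\}$. Apply (4) to $\Psi=-2\sigma^2\ln f\circ\Xi'\ge0$. The value is less than $Z$, so nearly optimal controls have $\|u\|^2\le Z$. Inserting the corresponding $\tilde u$ into (4) for $\Xi$ gives $\mathbb Ef(X')\le\alpha_z\mathbb Ef(X)$. Let $\iota\to0$. $\square$

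## 3 Reducing the Last Iterate to Two-Round Blocks

### 3.1 Two Rounds

For $z>\max\{2,B\}$ define

$$\omega(z)=\frac{B(z-B)}{40z},\qquad\Delta(z)=\omega(z)^2\,\frac{z-2}{z}.$$

Our main lemma concerns a change made in the second round of a block. Its hypothesis says that sensitivity close to $2$ forces the drift to point backward.

**Lemma 3.1.** *Let $z>\max\{2,B\}$. Let $b,v$ be Borel vector fields, in any dimension, such that everywhere*

$$|b|\le B,\qquad|v|\le1,\qquad|b+Bv|\le3B\sqrt{1-|v|^2}+\omega(z).\tag{5}$$

*Let $X=\xi_1+b(\xi_1)+\xi_2$ and $X'=X+2v(\xi_1)$. Then*

$$H_{\alpha_z}(X',X)\le\exp\Big(-\frac{(z-2)^2+\Delta(z)}{2\sigma^2}\Big).$$

*Proof.* We apply Lemma 2.2. Write $\zeta=z-2$, $r=z-B$ and $\omega=\omega(z)$. Take a control with $\|u\|^2\le\zeta^2+\Delta(z)$. Abbreviate $x=W_1^u$, $v=v(x)$ and $\rho=1-\mathbb E|v|^2$. We must reproduce the output $O=W^u_2+b(x)+2v$.

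**The direct control.** The control $u+2v1_{[1,2]}$ reproduces $O$. Its extra cost is $4\mathbb E\langle\int_1^2u,v\rangle+4(1-\rho)$. We are therefore done unless

$$\mathbb E\Big\langle\int_1^2u,v\Big\rangle>\zeta+\rho.$$

Assume this inequality. Then $\|u\|\ge\zeta$. Since $\zeta^2+4(z-1)=z^2$, it is enough to reproduce $O$ with $\|\tilde u\|\le z$.

Put $w=u-\zeta v1_{[1,2]}$. Expanding the square gives

$$0\le\|w\|^2\le\|u\|^2-2\zeta(\zeta+\rho)+\zeta^2(1-\rho)\le\Delta(z)-\zeta z\rho.$$

Hence $\|w\|\le\omega$ and $\rho\le\omega^2/z^2$. By (5) and $B\le z$, the vector $A=b(x)+Bv$ has $L^2$ norm at most $4\omega$. In this notation,

$$O=\sigma W_2+rv+A+\int_0^2w.$$

**Exchanging two increments.** We want to begin moving along $v$ before time $1$, but $v$ may be unpredictable then. We handle its predictable and unpredictable parts separately.

Let $\beta=rB/(2z^2)\le1/8$. Obtain $\tilde W$ from $W$ by exchanging the increments on $[1-\beta,1]$ with those on $[1,1+\beta]$. This is a Brownian motion with $\tilde W_2=W_2$. Its filtration $\tilde{\mathcal F}_t$ agrees with the filtration $\mathcal F_t$ of $W$ for $t\le1-\beta$ and for $t\ge1+\beta$. The increments of $W$ after time $1$ are independent of $\mathcal F_1$, so

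$$\mathbb E[v\mid\tilde{\mathcal F}_1]=\mathbb E[v\mid\mathcal F_{1-\beta}]=:\bar v.\tag{6}$$

Let $\lambda=\beta z/(1+\beta)\le r$ and $\tilde b=b(\sigma\tilde W_1+\lambda\bar v)$. Define $\tilde u=u^{(1)}+u^{(2)}$ by

$$u^{(1)}=\frac\lambda\beta\bar v\,1_{[1-\beta,1]}+\big((r-\lambda)\bar v-\tilde b\big)1_{[1,2]}+\frac{r(v-\bar v)}{1-\beta}1_{[1+\beta,2]},$$

$$u^{(2)}=\Big(w+\frac{A+\int_0^{1+\beta}w}{1-\beta}\Big)1_{[1+\beta,2]}.$$

This is a control for $\tilde W$. We have $b(\tilde W_1^{\tilde u})=\tilde b$ and $\tilde W_2^{\tilde u}+\tilde b=O$, as required.

**The cost.** Let $\nu=(\mathbb E|\bar v|^2)^{1/2}\le1$. By (6), $v-\bar v$ is orthogonal in $L^2$ to both $\bar v$ and $\tilde b$. Thus

$$\begin{aligned}\|u^{(1)}\|^2&\le\frac{\lambda^2\nu^2}\beta+\big((r-\lambda)\nu+B\big)^2+\frac{r^2(1-\nu^2)}{1-\beta}\\&=z^2-2rB(1-\nu)-2\lambda\nu(r\nu+B)+\lambda z\nu^2+\frac{\beta r^2(1-\nu^2)}{1-\beta}\\&\le z^2-\nu^2\lambda z-(1-\nu^2)\Big(rB-\frac{\beta r^2}{1-\beta}\Big).\end{aligned}$$

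The last line uses $r\nu+B\ge z\nu$ and $2(1-\nu)\ge1-\nu^2$. Now $\lambda z\ge\frac49rB$ and $\beta r^2/(1-\beta)\le\frac47rB$. So $\|u^{(1)}\|^2\le z^2-\frac37rB$, which gives $\|u^{(1)}\|\le z-8\omega$. Finally,

$$\|u^{(2)}\|\le\omega+\frac{4\omega+\sqrt{1+\beta}\,\omega}{\sqrt{1-\beta}}\le7\omega.$$

Hence $\|\tilde u\|\le z$. $\square$

Part 3 of Theorem 1.1 also needs a bound for a change in the first round of a block. Here we spread a shift over two rounds, following the idea of [FMTT18]. The difference is that we also spread the control.

**Lemma 3.2.** *Let $z>y^*$, let $b$ be a Borel field with $|b|\le B$, and let $v$ be a fixed vector with $|v|\le1$. Let $X=\xi_1+b(\xi_1)+\xi_2$, and define $X'$ by replacing $\xi_1$ with $\xi_1+2v$. Then*

$$H_{\alpha_z}(X',X)\le\exp\Big(-\frac{(z-2)^2+(z-y^*)^2/25}{2\sigma^2}\Big).$$

*Proof.* We again use Lemma 2.2. Let $z_1,z_2$ be the norms of $u$ on $[0,1]$ and $[1,2]$. If $z_1\le z-2$, the control $u+2v1_{[0,1]}$ works.

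Otherwise let $m=z_1-(z-2)>0$. Then $m^2+z_2^2\le(z-y^*)^2/25$, and it suffices to achieve $\|\tilde u\|\le z$. Put $\lambda=(z+2B)/(2z)\le1$. Take $\tilde u=\lambda(u+2v)$ on $[0,1]$, and on $[1,2]$ take

$$\tilde u=u+(1-\lambda)\Big(2v+\int_0^1u\Big)+b(W_1^u+2v)-b(W_1^{\tilde u}).$$

The outputs agree. The norms of $\tilde u$ on the two intervals are at most $\lambda z+\lambda m$ and $\lambda z+(1-\lambda)m+z_2$. Therefore

$$\|\tilde u\|\le\frac{z+2B}{\sqrt2}+m+z_2\le z-\Big(1-\frac1{\sqrt2}-\frac{\sqrt2}5\Big)(z-y^*)\le z.\qquad\square$$

### 3.2 Fixed Batch Size Sampling

For $z>2$ define

$$\Gamma_-(z)=\frac{\omega(z)\Delta(z)}{32z},\qquad\Gamma_+(z)=\frac{(z-y^*)_+^2}{25},\qquad\Gamma=\max\{\Gamma_-,\Gamma_+\},$$

with $\Gamma_-(z)=0$ for $z\le B$. These functions are continuous. Let $\psi(p)=p-2p(p-1)/s$.

**Theorem 3.3.** *In the regime of Section 1, fix $z\in(2,y)$ and $p\in(1,2)$ with*

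$$a<\min\Big\{2,\ \ \psi(p)+\frac{2(2-p)(y-z)}s,\ \ c_z+\frac{\Gamma(z)}{2s}\Big\}.\tag{7}$$

*Then*

$$\delta_{\rm last}\le O(q^{c_z})\big(q^{\Gamma_+(z)/2s}+q^{\Gamma_-(z)/2s}+Tq^{\Gamma(z)/2s}\big).$$

*If (7) holds with $0$ in place of $\Gamma(z)$, then also $\delta_{\rm all}=O(Tq^{c_z})$.*

*Proof.* **Hybrids.** Let $N=|D|$. In each round, independently draw ordered batches $(d_i)$ from $D$ and $(d_i')$ from $D'$. The *level-$l$ batch* holds $d'_i$ in slot $i$ if $i\le l$ and $d'_i\in G$, and holds $d_i$ otherwise. Level $0$ is a uniform batch from $D$, and level $B$ is a uniform batch from $D'$. This is a slot-by-slot form of the coupling in [Gan24].

Split the rounds into four classes: $\{1\}$, $\{T\}$, the remaining even rounds, and the remaining odd rounds. Raise the level of one class by one at a time. This leads from $D$ to $D'$ in $4B$ steps. By (2), it suffices to bound each step with $\varepsilon/4B$ in place of $\varepsilon$.

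Fix a step that raises a class from level $l-1$ to level $l$. Pair each round of the class with a neighbor as follows.

- Round $1$ is paired with its successor.
- Round $T$ is paired with its predecessor.
- The other two classes use predecessors if $\Gamma_-(z)\ge\Gamma_+(z)$, and successors otherwise.

The blocks of one class are disjoint. We reveal all iterates except the middle one of each block. Outside the blocks, the two processes have identical transitions.

Fix a block and its starting point. Let $P$ and $P'$ be its output laws at levels $l-1$ and $l$. For $d_\star\in G$, let $P^\star$ be the law obtained by overwriting slot $l$ of the level-$(l-1)$ batch with $d_\star$. Given $(d_i)$ and $(d'_i)_{i<l}$, the event $d'_l=d_\star$ has probability at most $1/(N+|G|-B+1)$. This is at most $q/|G|$ for small $q$. So, as measures,

$$(1-q)P\le P'\le P+\frac q{|G|}\sum_{d_\star\in G}P^\star.$$

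Consequently, for $x>0$,

$$H_{1+x}(P',P)\le q\max_{d_\star}H_{x/q}(P^\star,P).\tag{8}$$

**Lemma 3.4.** *For small $q$,*

$$H_{2\alpha_z}(P^\star,P)\le(8^B+1)\exp\Big(-\frac{(z-2)^2+\Gamma_\pm(z)}{2\sigma^2}\Big),$$

*where $\Gamma_+$ applies to a successor block and $\Gamma_-$ to a predecessor block.*

*Proof.* If the relevant $\Gamma_\pm(z)$ is zero, use (3), convexity and post-processing. For a successor block, condition on the batches and use Lemma 3.2.

It remains to treat a predecessor block with $z>B$. An individual batch need not satisfy (5), so we will use the randomness of slot $l$. Write $\omega=\omega(z)$ and set

$$\tau=\frac{\Delta(z)}{32z},\qquad z'=z-\tau,\qquad\phi=e^{-2\tau/\sigma^2},\qquad J=\lfloor\omega/4\rfloor.$$

Then $\phi\alpha_z=\alpha_{z'}$ and $\Gamma_-(z)=\tau\omega$. Since $\tau\le\frac12\min\{z-2,z-B\}$, we have $\phi\ge q$, $\omega(z')\ge\omega/2\ge2J$, and $\Delta(z')\ge\Delta(z)/8=4z\tau$. In particular,

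$$(z'-2)^2+\Delta(z')\ge(z-2)^2+\tau\omega.\tag{9}$$

Condition on the batch of the first round of the block. After a translation, the hidden iterate $x$ has law $N(0,\sigma^2I)$. Let $S=((d_i)_{i\ne l},(d'_i)_{i<l})$ be the variables of the second round that determine its other slots. These are independent of $x$.

Let $D(x)$ consist of the $\lceil\phi N\rceil+B$ examples of $D$ whose steps at $x$ are nearest to $g_\star=g_{d_\star}(x)$, with ties broken by index. Call a slot other than $l$ *exceptional* if it holds an example of $D(x)\cup G$. Call $(x,S)$ *bad* if more than $J$ slots are exceptional, and *good* otherwise. We have $|D(x)|/N\le3\phi$ and $|G|/|D'|\le\phi$. A union bound therefore gives, for every $x$,

$$\Pr_S[\text{bad}]\le2^B(4\phi)^{J+1}\le8^Be^{-\tau\omega/2\sigma^2}.\tag{10}$$

Fix an event $E$. Let $F^\star$ and $F$ be its probabilities under $P^\star$ and $P$, conditional on $(x,S)$. Then

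$$P^\star(E)-2\alpha_zP(E)\le\mathbb E[1_{\rm bad}(F^\star-\alpha_zF)]+\mathbb E[1_{\rm good}F^\star-\alpha_zF].\tag{11}$$

By (3) and (10), the first term is at most $8^Be^{-((z-2)^2+\tau\omega)/2\sigma^2}$.

For the second term, fix $S$ and let $f(x)=\Pr[x+\xi_2\in E]$. The example $d_l$ is uniform on $D\setminus\{d_i:i\ne l\}$, which contains at least $\phi N$ members of $D(x)$. Among those members, choose the one that makes $E$ least likely. Let $g_0(x)$ be its step, and let $b(x)$ be the total step of the resulting batch. Then $F\ge\phi f(x+b(x))$.

Put $v=(g_\star-g_0)/2$ at good points and $v=0$ at bad points. Then $1_{\rm good}F^\star\le f(x+b(x)+2v(x))$.

We claim that (5) holds with $z'$ in place of $z$. At bad points this is trivial. At a good point, let $g$ be $g_0$ or the step of a non-exceptional slot. By the definition of $D(x)$, we have $|g_\star-g|\ge2|v|$. The parallelogram law gives $|g_\star+g|\le2\sqrt{1-|v|^2}$. Hence

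$$|g+v|=\Big|(g_\star+g)-\tfrac12(g_\star+g_0)\Big|\le3\sqrt{1-|v|^2}.$$

Each of the at most $J$ exceptional slots has $|g+v|\le2$. Summing over the slots proves the claim.

Lemma 3.1 and (9) now bound the second term of (11) by $e^{-((z-2)^2+\tau\omega)/2\sigma^2}$. $\square$

**Composition.** Apply Lemma 2.1 with $\gamma=2q\alpha_z=2q^{2(y-z)/s}\ge q$. By (8) and Lemma 3.4, we may take $\kappa=O(q^{c_z+\Gamma_\pm(z)/2s})$. By (8) and (3), $H_{1+x}(P',P)\le q^{\psi(p)}x^{1-p}$. So we may take

$$V=q^2+2\int_0^\gamma q^{\psi(p)}x^{1-p}\,dx=q^2+O\big(q^{\psi(p)}\gamma^{2-p}\big).$$

Only the blocks contribute to the likelihood ratio. The classes $\{1\}$ and $\{T\}$ have one block each, and the other classes have at most $T$. By (7), the number of blocks times $\kappa+V$ is $q^{\Omega(1)}$. With $\mu=\ln^2(1/q)$, the exponential term in Lemma 2.1 is negligible. Summing over the hybrid steps gives the bound on $\delta_{\rm last}$.

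For $\delta_{\rm all}$, use one-round blocks, hide nothing, and replace Lemma 3.4 by (3). $\square$

*Proof of the upper bounds in Theorems 1.1 and 1.2.* The concave function $\psi$ has its maximum $c$ at $p=y/2$. Thus $a^*=\sup_{1<p<2}\psi(p)\le c$.

If $a<a^*$, choose $p$ with $\psi(p)>a$ and let $z\uparrow y$. Theorem 3.3 gives $\delta_{\rm all}\le q^{c-a-o(1)}$ and

$$\delta_{\rm last}\le q^{c-o(1)}\big(q^{\Gamma_+(y)/2s}+q^{\Gamma_-(y)/2s}+q^{\Gamma(y)/2s-a}\big).$$

When $y>B$ we have $\Gamma_-(y)>0$, which proves part 2 of Theorem 1.1.

For part 3, it suffices that $\Gamma(y)/2s\ge2>a$. This holds for large $C$:

- If $y\le10B$, then $\omega(y)\ge CB^{2/3}/400$ and $\Gamma_-(y)/2s\ge\omega(y)^3/(256y^2)$.
- If $y>10B$, then $\Gamma_+(y)/2s\ge y/400\ge C/400$.

For part 2 of Theorem 1.2, take $p=y/2$. Choose $z<y$ so close to $y$ that $c_z+\Gamma_-(z)/2s>c$. All three terms in (7) then exceed $c=a^*$. Let $a_1$ be their minimum. $\square$

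### 3.3 Tightness

All our constructions have $|D|=n$ and $|G|=k$. The examples of $D$ share one loss, and those of $G$ share another. A batch from $D'$ misses $G$ with probability at least $1-q$. It meets $G$ exactly once with probability $(1+o(1))q$.

We may prescribe the steps freely, by an elementary form of Alberti's theorem [Alb91].

**Lemma 3.5.** *Fix all parameters. Consider (1) with arbitrary round-dependent Borel steps of norm at most $1$. There are $C^\infty$ losses, in a higher dimension, for which the first coordinates of DP-SGD approximate this process arbitrarily well in total variation, under both $D$ and $D'$.*

*Proof.* Add $m$ coordinates on which all steps vanish. As $m\to\infty$, with probability tending to $1$, their squared norm divided by $m\sigma^2$ rounds to $t$ at every time $t\le T$. So we may assume that the steps $g_d$ do not depend on the round.

Take a grid of cubes $Q$ of side $1/j$, one of them centered at $0$. Let $g_{d,Q}$ be the average of $g_d$ on $Q$, except that we use $g_d(0)$ on the central cube. Let $\chi_Q$ be smooth, supported inside $Q$, and equal to $1$ on the concentric cube scaled by $1-1/j$. Put

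$$\ell_j(x,d)=-\sum_Q\chi_Q(x)\langle g_{d,Q},x\rangle.$$

The clipped steps $g_d^{(j)}$ of this loss equal $g_d$ at $0$, and converge to $g_d$ locally in measure. The KL divergence of the prescribed trajectory relative to the new one is at most

$$\frac{B^2}{2\sigma^2}\sum_{t<T}\mathbb E\max_d|g_d(\theta_t)-g_d^{(j)}(\theta_t)|^2.$$

This tends to $0$, because $\theta_t$ has a density for $t\ge1$. $\square$

Next we record what can be learned by counting large deviations. The value $a^*$ is a form of the detection boundary for sparse Gaussian mixtures [Ing97, DJ04], and the test below is the usual one.

Say that an output *counts at height $h>2$* if, for every small $\eta>0$, some instance and some statistic of the output have the following property. Up to negligible total variation, the statistic is $Binom(M,p_0)$ under $D$ and $Binom(M,p_1)$ under $D'$, where for small $q$

$$M=q^{-a+o(1)},\qquad p_0\le q^{h^2/2s-O(\eta)},\qquad p_1-p_0\ge q^{c_h+O(\eta)}.\tag{12}$$

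**Lemma 3.6.** *Suppose an output counts at height $h$. If $h>y$ and $a<c$, its worst-case $\delta$ is at least $q^{c_h-a+o(1)}$. If $h=\min\{y,4\}$ and $a>a^*$, its worst-case $\delta$ tends to $1$.*

*Proof.* Note that $h^2/2s-c_h=2(h-y)/s$. In the first case, the count is positive with probability at least $q^{c_h-a+O(\eta)}$ under $D'$. Under $D$ this probability is at most $Mp_0$, which is polynomially smaller for small $\eta$. Let $\eta\to0$.

In the second case, threshold the count at $M(p_0+p_1)/2$. By Chebyshev's inequality, both error probabilities are at most

$$\frac4M\Big(\frac1{p_1-p_0}+\frac{p_0}{(p_1-p_0)^2}\Big).$$

This tends to $0$ for small $\eta$, since $c_h\le2c_h-h^2/2s=a^*<a$. $\square$

The full trajectory counts at every height. Take the linear instance of [Gan24], with steps $-1$ on $D$ and $+1$ on $G$, and count the rounds with $\theta_t-\theta_{t-1}+B\ge h$. Lemma 3.6, with $h\downarrow y$ or $h=\min\{y,4\}$, completes the claims about $\delta_{\rm all}$. Both bounds on $\delta_{\rm all}$ also apply to $T=1$, with $a=0$.

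The last iterate can count at all heights up to $B$. Keeping a running statistic in the model is the idea of [Ann24]. Here we must do so with total steps of norm at most $B$, while retaining sensitivity $2$.

**Theorem 3.7.** *The last iterate counts at every height $h\in(2,B]$.*

*Proof.* By Lemma 3.5, we may work in $\mathbb R^2$ with prescribed steps. Let $\eta<1/100$, $K=\lceil\ln(1/q)\rceil$ and $w=h-B$. Define the lattice $\Lambda=\{0\}\times K\mathbb Z$ and the *strip* $\{x:|x_1-w|\le\eta\}$. Let $\operatorname{push}(x)=(B\operatorname{sgn}(x_1-w),0)$, with $\operatorname{sgn}0=1$.

Each example of $D$ steps by $b(x)/B$, where $b$ depends on the type of round:

- **Reset:** $b(x)=\mathsf{clip}(\pi(x)-x,B)$, where $\pi(x)$ is the nearest point of $\Lambda$.
- **Probe:** $b(x)=(-B,0)$ if $|x_1|\le\eta$, and $b(x)=\operatorname{push}(x)$ otherwise.
- **Carry:** $b(x)=(w-x_1,1)$ in the strip, and $b(x)=\operatorname{push}(x)$ otherwise.

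Examples of $G$ step by $(1,0)$ in probe rounds, and otherwise act like those of $D$. A *trial* consists of $K$ resets, one probe, $K$ carries and $2K$ resets. We run $M=\lfloor T/(4K+1)\rfloor$ trials and fill the remaining rounds with resets.

Call a round *loud* if $|\xi_t|>\eta$. Call a trial *calm* if it has at most $K^{1/4}$ loud rounds and $|\xi_t|\le K^{1/4}$ throughout. Since $\Pr[|\xi_t|>r]=q^{r^2/2s}$, all trials and the remaining rounds are calm except with negligible probability.

**Independence of the trials.** In a calm trial, $j$ consecutive resets take the distance to $\Lambda$ from $\rho$ to at most

$$\max\{\rho-j(B-\eta),\eta\}+\sqrt K.$$

The last term can be dropped if none of these rounds is loud. The probe and carries add at most $(K+1)(B+\eta)+\sqrt K$ to the distance. So a calm trial that starts within $2\sqrt K$ of $\Lambda$ also ends there.

Compare such a trial with an *ideal* trial, which starts exactly at the nearby lattice point and uses the same randomness. Both stay within $3\sqrt K$ of that point during the first $K$ resets. These resets contain a run of at least $K^{3/4}/2$ rounds that are not loud. During this run both processes come within $\eta$ of the point, and one round later they coincide.

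Translate the ideal trial to start at $0$. If it is calm, its noise norms sum to at most $K/10$. A reset moves $x_2$ toward the nearest multiple of $K$ without overshooting, and a carry adds $0$ or $1$. So $x_2$ stays in $[-K/10,11K/10]$, and the trial ends near $(0,0)$ or $(0,K)$. It ends near $(0,0)$ if no carry starts in the strip, and near $(0,K)$ if all do.

Call the ideal trial a *success* if it is calm and ends near $(0,K)$. Successes are i.i.d. across trials. Except with negligible probability, their number is the index of the lattice point nearest to $\theta_T$.

**Success under $D$.** A success must enter the strip in the probe, or in a carry that starts outside the strip. In either case, the conditional mean of the next iterate is at distance at least $h-2\eta$ from the strip. This is where we use $h\le B$. Thus

$$p_0\le(K+1)q^{(h-2\eta)^2/2s}.$$

**Success under $D'$.** With probability $1-o(1)$, no round other than the probe is loud. Then $|x|\le\eta$ at the probe. Suppose also that the probe batch meets $G$ exactly once, so that its total step is $(2-B,0)$. With probability at least $q^{(h-2+2\eta)^2/2s+o(1)}$, the probe lands in the strip and its second noise coordinate has size at most $\eta$. All carries then start in the strip, and the trial succeeds. Hence

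$$p_1\ge(1-q)p_0+q^{1+(h-2+2\eta)^2/2s+o(1)}.$$

Since $h-2+2\eta<h-2\eta$, the term $qp_0$ is of smaller order, and (12) follows. $\square$

If $y<B$, apply Lemma 3.6 with $h\downarrow y$ to obtain part 1 of Theorem 1.1. If $B\ge4$, take $h=\min\{y,4\}$ to obtain part 1 of Theorem 1.2.

Only the lower bound in part 3 of Theorem 1.1 remains. We preserve the leak of the first round with a repelling threshold, in the spirit of [CBP25].

**Theorem 3.8.** *If $y<y^*$, then $\delta_{\rm last}\ge q^{c+o(1)}$.*

*Proof.* Fix $h\in(y,y^*)$, and work in one dimension using Lemma 3.5. Let $Y_t=\theta_t+tB$ and $r_t=h(1+(\sqrt2-1)(t-1))$. In round $1$, use steps $-1$ on $D$ and $+1$ on $G$. In round $t+1$, every example steps by $+1$ if $Y_t\ge r_t$ and by $-1$ otherwise. Thus

$$Y_{t+1}=Y_t+2B\cdot1[Y_t\ge r_t]+\xi_{t+1}.$$

Let $E=\{Y_T\ge r_T\}$. Under $D$, the process $Y$ is a centered Gaussian walk until it first reaches the threshold. We have $r_t^2/t\ge h^2\max\{1,t/6\}$ for all integers $t\ge1$. So

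$$\Pr_D[E]\le\sum_{t\ge1}e^{-r_t^2/2t\sigma^2}=O(q^{h^2/2s}).$$

Under $D'$, we have $Y_1\ge h$ with probability at least $q^{c_h+o(1)}$. The slope $(\sqrt2-1)h$ of the threshold is less than $2B$, because $h<y^*$. Since $\sigma\to0$, the process then stays above the threshold with probability $1-o(1)$. Finally $c_h<h^2/2s$, so $\Pr_{D'}[E]-e^\varepsilon\Pr_D[E]\ge q^{c_h+o(1)}$. Let $h\downarrow y$. $\square$

## 4 Numerical Examples

Take $T=\lceil1/q\rceil$, so that the group is sampled about once. Calibrate $\sigma$ by the method of [Gan24] so that $\delta_{\rm all}=n^{-1+o(1)}$. Solving $y^2=4c(y-1)$ and applying Theorem 1.1 gives the following thresholds.

| Group size $k$ | $c$ | $y$ | Exponent of $\delta$ improves | Exponent of $\delta$ is optimal |
|---|---|---|---|---|
| $1$ | 2 | 6.83 | $B\le6$ | $B\ge7$ |
| $n^{1/2}$ | 3 | 10.90 | $B\le10$ | $B\ge11$ |
| $n^{3/4}$ | 5 | 18.94 | $B\le18$ | $B\ge19$ |

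The CIFAR-10 setting of [Gan24] has $B=500$ and $n=50000$. With $k=1$ and $\sigma=2$ it gives $y\approx10.2$, well on the side where the exponent is optimal. Our theorems are asymptotic, so they give no numerical bound in that setting. They also leave open the boundary cases, and the exact exponent of $\delta_{\rm last}$ when $B<y<B+CB^{2/3}$ or $y>y^*$.

## References

- [AD23] S. Asoodeh and M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv preprint, 2023.
- [Alb91] G. Alberti. A Lusin type theorem for gradients. *J. Funct. Anal.* 100, 1991.
- [Ann24] M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. AISec 2024. arXiv:2407.06496.
- [AT22] J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS 2022. arXiv:2205.13710.
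- [BD98] M. Boué and P. Dupuis. A variational representation for certain functionals of Brownian motion. *Ann. Probab.* 26, 1998.
- [CBP25] T. Cebere, A. Bellet and N. Papernot. Tighter privacy auditing of DP-SGD in the hidden state threat model. ICLR 2025. arXiv:2405.14457.
- [CL24] E. Chien and P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068, 2024.
- [DJ04] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 2004.
- [FMTT18] V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. FOCS 2018. arXiv:1808.06651.
- [Gan24] A. Ganesh. Tight group-level DP guarantees for DP-SGD with sampling via mixture of Gaussians mechanisms. arXiv:2401.10294, 2024.
- [Ing97] Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 1997.
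- [Leh13] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.
- [SNG+25] T. Steinke, M. Nasr, A. Ganesh et al. The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. ICLR 2025. arXiv:2410.06186.
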